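# Limits of the Black–Scholes reduction for upper hedging prices of submodular contingent claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the upper hedging price of a European option on $d$ assets with the prices given by linear Black–Scholes equations. The market is the symmetric lattice binomial model in the limit of infinitely many rounds, and the payoffs are Lipschitz, nonnegative and submodular. Matsuda and Takemura showed that one linear equation gives the exact price when $d=2$. We prove that the worst ratio of the upper hedging price to the best Black–Scholes price, with the covariance chosen for the payoff, lies between $d-1$ and $7d$. The lower bound holds even for convex payoffs. For increasing payoffs the ratio is at most $e/(e-1)$ by the known correlation gap inequality, and we prove that the worst ratio tends to this constant as $d\to\infty$. The proof constructs an adapted coupling of Brownian motions under which rare exceedances are almost mutually exclusive. The same coupling shows that approximating the price of increasing payoffs within any smaller constant factor requires exponentially many evaluations of the payoff.

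## 1 Introduction

A binomial market with several assets is incomplete, because the possible moves of each asset do not determine how the assets move together. One can select a price by fixing the correlations, as in Boyle, Evnine and Gibbs (1989). As the number of rounds grows, this leads to a linear Black–Scholes equation, whose solution is a Gaussian expectation. A seller who must cover every path needs the upper hedging price instead. Its limit solves the nonlinear Black–Scholes–Barenblatt equation (Romagnoli and Vargiolu, 2000; Nakajima et al., 2012), which is much harder to solve in high dimension.

Matsuda and Takemura (2018) used submodularity to find cases in which the two equations agree. The limiting upper hedging price is a Gaussian expectation for supermodular payoffs on any number of assets, and for submodular payoffs on two assets. Kędra, Libman and Steblovskaya (2021) obtained related formulas that also cover path-dependent supermodular claims. For submodular payoffs on more assets, Matsuda and Takemura pointed to the exponential number of candidate simplexes as an obstacle. The optimal correlations can indeed depend on the state. This is known for the maximum of three assets, whose equation also arises in prediction with expert advice (Abbasi-Yadkori et al., 2017; Drenska and Kohn, 2020). These results do not say how large an error the best linear equation can make.

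A static version of this question is studied in combinatorial optimization. For a nonnegative increasing submodular function, no joint distribution beats the independent one with the same marginals by more than the factor $e/(e-1)$ (Calinescu et al., 2007; Agrawal et al., 2012). This *correlation gap* is sharp, even against the best pairwise independent distribution (Ramachandra, 2026). Without monotonicity, independence gives no constant factor unless the function is modified (Rubinstein and Singla, 2017). Static examples do not settle our question, for two reasons. The competing Gaussian distribution may have correlations chosen for the payoff. Also, the extremal distribution has to be produced by a martingale with small steps, and not every joint distribution arises in this way.

In this paper, we determine the order of the worst error for nonnegative submodular payoffs, and its sharp dimension-free value for increasing ones. We work with the move set $\{-1,1\}^d$ and Lipschitz payoffs, and we let the number of rounds tend to infinity before varying $d$. For nonnegative submodular payoffs, the worst ratio of the upper hedging price to the best Black–Scholes price is between $d-1$ and $7d$ (Theorem 3.1). Thus every linear equation can miss almost half of the price already for three assets. If the payoff is also increasing, the worst ratio tends to $e/(e-1)$ (Theorem 4.1). No algorithm using subexponentially many evaluations of the payoff achieves a smaller constant factor on this class (Theorem 5.1). In this sense, the Black–Scholes equation for independent assets is an optimal approximation.

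As in Matsuda and Takemura (2018), prices are written in additive form. Rescaling the coordinates gives the same results for the move sets $\prod_i\{-c_i,c_i\}$ with $c_i>0$.

In section 2, we fix notation and recall known facts. In section 3, we treat nonnegative submodular payoffs. In section 4, we treat increasing payoffs. In section 5, we bound the number of payoff evaluations from below. In section 6, we discuss the remaining problems. Two auxiliary lemmas are proved in the appendices.

## 2 Upper hedging prices and Black–Scholes prices

In this section, we define the two prices and collect the properties of submodular functions that we need.

### 2.1 Definitions and notation

Let $\chi=\{-1,1\}^d$. In each round $n=1,\dots,N$, Investor chooses holdings $M_n\in\mathbb R^d$, Market then chooses $x_n\in\chi$, and Investor gains $M_n^\top x_n$. A *payoff* is a Lipschitz function $F:\mathbb R^d\to\mathbb R$. Its upper hedging price $\bar E_N(F)$ is the least initial capital from which Investor can finish with at least $F((x_1+\dots+x_N)/\sqrt N)$ on every path.

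A *risk neutral measure* is a distribution on $\chi$ with mean zero. The covariance matrices of these measures form the polytope
$$\mathcal C_d=\operatorname{conv}\{xx^\top : x\in\chi\}.$$
For a correlation matrix $\Sigma$, the *Black–Scholes price* is
$$B_\Sigma(F)=E\,F(Z),\qquad Z\sim \mathrm N(0,\Sigma).$$
We put $B(F)=\max_{\Sigma\in\mathcal C_d}B_\Sigma(F)$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The vector obtained from $x$ by setting its $i$-th coordinate to $t$ is denoted by $x[i\to t]$. "Increasing" always means coordinatewise nondecreasing.

### 2.2 The limiting price

By Propositions 2.1 and 2.2 of Matsuda and Takemura (2018), $\bar E_N(F)$ is computed by backward induction, with a maximization over risk neutral measures in each round.

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. We call
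$$X(t)=\int_0^t\sigma_u\,dW(u),\qquad 0\le t\le1,$$
*admissible* if $\sigma$ is progressively measurable and $\sigma_t\sigma_t^\top\in\mathcal C_d$ for all $t$. The central limit theorem of Peng (2008) and the representation of Denis, Hu and Peng (2011, section 3) give the following.

**Proposition 2.1.** *For every payoff $F$,*
$$U(F):=\lim_{N\to\infty}\bar E_N(F)=\sup_{X\text{ admissible}}E\,F(X(1)).$$
*This value equals $u(0,1)$, where $u$ is the viscosity solution of*
$$\partial_tu=\tfrac12\max_{\Sigma\in\mathcal C_d}\operatorname{Tr}(\Sigma\nabla^2u),\qquad u(\cdot,0)=F.$$

The statement for Lipschitz functions follows from that for bounded Lipschitz functions by truncation, since all the second moments involved equal $d$.

Constant controls show that $B(F)\le U(F)$. Each coordinate of an admissible process is a standard Brownian motion, so $X(1)$ has standard normal marginals. Permuting or repeating coordinates preserves admissibility.

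Our object is
$$R_d=\sup_F\frac{U(F)}{B(F)},$$
where $F$ ranges over nonzero nonnegative submodular payoffs on $\mathbb R^d$. We write $R_d^\uparrow$ for the same supremum restricted to increasing payoffs. Theorem 4.2 of Matsuda and Takemura (2018) gives $R_2=1$.

### 2.3 Submodular functions

A function $F$ is *submodular* if $F(x\wedge y)+F(x\vee y)\le F(x)+F(y)$ for all $x,y$. Equivalently, it has *decreasing differences*: the increment obtained by raising one coordinate is a nonincreasing function of the others (Topkis, 1978). Hence submodularity can be checked on pairs of coordinates. If $h_1,\dots,h_d$ are increasing, then $\max_i h_i(s_i)$ is submodular, and so is any increasing function of it.

**Lemma 2.1.** *Let $F$ be submodular, and suppose that $y\ge z$ or $y\le z$. Then*
$$F(y)-F(z)\le\sum_j\bigl(F(z[j\to y_j])-F(z)\bigr).\tag{1}$$
*If moreover $F\ge0$, then*
$$\sum_j\bigl(F(z)-F(z[j\to y_j])\bigr)\le F(z),\tag{2}$$
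*and for all $x,x'$,*
$$\max\{F(x\vee x'),F(x\wedge x')\}\le F(x)+F(x').\tag{3}$$

*Proof.* For $y\ge z$, raise the coordinates one at a time and use decreasing differences. For $y\le z$, apply this to $s\mapsto F(-s)$. This proves (1). Dropping a nonnegative term from (1) gives (2), and dropping one from the definition of submodularity gives (3). ∎

We also use the classical rearrangement inequality (Tchen, 1980). If $g:\mathbb R^2\to\mathbb R$ is Lipschitz and submodular and $X_1,X_2$ are standard normal with any joint distribution, then
$$E\,g(X_1,X_2)\le E\,g(X_1,-X_1).\tag{4}$$

## 3 Nonnegative submodular payoffs

In this section, we show that $R_d$ grows linearly in $d$.

### 3.1 Spread options on the maximum

Let $d=n+1\ge2$ and number the assets $0,1,\dots,n$. For $\theta>0$, put
$$F_\theta(s)=\exp\Bigl(\theta\max_{1\le i\le n}s_i-s_0-\tfrac12(\theta+1)^2\Bigr).$$
We will truncate this function at the end to make it Lipschitz. For its expectation to be close to $n$, the assets $1,\dots,n$ must move almost opposite to asset $0$ without being too close to each other. The suitable range of correlations depends on $\theta$, so we add many values of $\theta$. Fix an integer $K\geq1$ and put
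$$\theta_1\ge2,\qquad\theta_{k+1}=\theta_k^3,\qquad F^*=\sum_{k=1}^KF_{\theta_k}.$$

**Lemma 3.1.** *For every correlation matrix $\Sigma$, we have $B_\Sigma(F^*)\le K+4n$.*

*Proof.* Let $Z\sim\mathrm N(0,\Sigma)$ and $\delta_i=1+\Sigma_{0i}\ge0$. For fixed $\theta$, define
$$L_0=e^{-(\theta+1)Z_0-(\theta+1)^2/2},\qquad L_i=L_0\,e^{\theta(Z_i+Z_0)}\quad(1\le i\le n).$$
Then $EL_0=1$, $EL_i=e^{-\theta\delta_i}$, and
$$F_\theta(Z)=\max_{i\ge1}L_i\le L_0+\sum_{i=1}^n(L_i-L_0)_+.$$
Under the probability measure with density $L_0$, the variable $\theta(Z_i+Z_0)$ is normal with variance $v=2\theta^2\delta_i$ and mean $-\theta(\theta+1)\delta_i\le-v/2$. Hence, for a standard normal $\zeta$,
$$E(L_i-L_0)_+\le E\bigl(e^{\sqrt v\,\zeta-v/2}-1\bigr)_+=2\Phi(\sqrt v/2)-1\le\theta\sqrt{\delta_i}.$$
Therefore
$$B_\Sigma(F_\theta)\le1+\sum_{i=1}^n\min\bigl\{\theta\sqrt{\delta_i},\,e^{-\theta\delta_i}\bigr\}.$$

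It remains to show that $\sum_k\min\{\theta_k\sqrt\delta,e^{-\theta_k\delta}\}\le4$ for every $\delta\ge0$. The terms with $\theta_k\sqrt\delta\le1$ sum to at most $2$, because $\theta_{k+1}\ge2\theta_k$. The next term is at most $1$. For each later term we have $\theta_{k-1}^2\delta>1$, so that $\theta_k\delta>\theta_{k-1}$. These terms sum to at most $\sum_ke^{-\theta_k}<1$. ∎

Market can do better by choosing the correlations after observing the first moves.

**Lemma 3.2.** *For fixed $n$ and $K$, there are admissible processes $X$, depending on $\theta_1$, such that $E\,F^*(X(1))\ge nK-o(1)$ as $\theta_1\to\infty$.*

*Proof.* Put $\tau_k=\theta_k^{-3/2}$, so that $\tau_K<\dots<\tau_1<1$. Let $T$ be the earliest of these times $\tau_k$ at which
$$\max_{1\le i\le n}W_i(\tau_k)\ge\theta_k\tau_k/2,$$
and let $T=1$ if there is none. With $w=(-1,1,\dots,1)^\top$, define
$$X(t)=W(t\wedge T)+\bigl(W_0(t)-W_0(t\wedge T)\bigr)w.$$
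The instantaneous covariance is $I$ before $T$ and $ww^\top$ afterwards, so $X$ is admissible.

Fix $k$ and write $\theta=\theta_k$, $\tau=\tau_k$. Given the path up to $T$, the conditional expectation of $F_\theta(X(1))$ is
$$\exp\Bigl(\theta\max_{i\ge1}W_i(T)-W_0(T)-\tfrac12(\theta+1)^2T\Bigr).$$
Let $A_i$ be the event that $T=\tau$ and that $W_i(\tau)$ is the strict maximum of $W_1(\tau),\dots,W_n(\tau)$. These $n$ events are disjoint. Let $P_i$ be the measure under which $W_i$ has drift $\theta$, $W_0$ has drift $-1$, and the other coordinates have no drift. The Cameron–Martin formula gives
$$E\,F_\theta(X(1))\ge e^{-\theta\tau}\sum_{i=1}^nP_i(A_i).$$

The event $A_i$ occurs if $T\ge\tau$ and $W_i(\tau)\ge\theta\tau/2>W_j(\tau)$ for all $j\notin\{0,i\}$. Thus
$$1-P_i(A_i)\le n\sum_{l>k}\bar\Phi\bigl((\theta_l/2-\theta_k)\sqrt{\tau_l}\bigr)+n\bar\Phi\bigl(\theta_k\sqrt{\tau_k}/2\bigr).$$
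The right side tends to zero, since $\theta_l\sqrt{\tau_l}=\theta_l^{1/4}$ and $\theta_k/\theta_l\to0$ for $l>k$. Also $\theta\tau=\theta^{-1/2}\to0$. Summing over $k$ proves the lemma. ∎

**Proposition 3.1.** *For every $d\ge2$ and $\varepsilon\in(0,1)$, there is a positive convex submodular payoff $F$ such that*
$$U(F)\ge(d-1-\varepsilon)B_\Sigma(F)$$
*for every correlation matrix $\Sigma$, including those outside $\mathcal C_d$.*

*Proof.* By Lemmas 3.1 and 3.2, we can choose $K$ and then $\theta_1$ so that
$$E\,F^*(X(1))>(n-\varepsilon)(K+4n)\ge(n-\varepsilon)B_\Sigma(F^*).$$
In the definition of $F^*$, replace the exponential function by the function $e_c$ that equals $e^u$ for $u\le c$ and $e^c(1+u-c)$ for $u>c$. Call the result $F$. The function $e_c$ is positive, increasing, convex and Lipschitz, and it increases to the exponential as $c\to\infty$. Hence $F\le F^*$, and the strict inequality above remains true for $F$ when $c$ is large.

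Each summand of $F$ is convex and Lipschitz. It is submodular in $(s_1,\dots,s_n)$ as an increasing function of their maximum. It is submodular in each pair $(s_0,s_i)$ because $e_c$ is convex and the two variables move its argument in opposite directions. ∎

Since $e_c(u)=\int_{-\infty}^c(u-r)_+e^r\,dr$, this payoff is a portfolio of call options on the spreads $\theta_k\max_{i\ge1}s_i-s_0$.

### 3.2 Antithetic pairs

The matching upper bound needs only very simple covariances. Let $Z\sim\mathrm N(0,I)$, and let $\mathcal M$ be a set of ordered pairs of distinct indices, no two of which share an index. Define $Z^{\mathcal M}$ by replacing $Z_j$ with $-Z_i$ for each $(i,j)\in\mathcal M$. The same operation on independent signs shows that the covariance of $Z^{\mathcal M}$ belongs to $\mathcal C_d$.

**Proposition 3.2.** *Let $F$ be a nonnegative submodular payoff, and let $X$ be any random vector with standard normal marginals. Then*
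$$E\,F(X)\le(5d-2)B_I(F)+2d\max_{\mathcal M}E\,F(Z^{\mathcal M}).$$

*Proof.* Take $Z,Z'\sim\mathrm N(0,I)$ with $X,Z,Z'$ independent, and put $b=B_I(F)$.

We first reduce the problem to pairs of coordinates. For any $x,z$ we have $x=\bigvee_i(x\wedge z)[i\to x_i]$. Apply (3), and then apply (1) to $(x\wedge z)[i\to x_i]\le z[i\to x_i]$. This gives
$$F(x)\le\sum_iF(z[i\to x_i])+\sum_{i\ne j}\Bigl(F(z[i\to x_i][j\to x_j\wedge z_j])-F(z[i\to x_i])\Bigr).$$
The function $(x_i,x_j)\mapsto F(z[i\to x_i][j\to x_j\wedge z_j])$ is submodular and does not involve $z_i$. We substitute $X,Z$ and use (4) conditionally on $Z$. Since $Z[i\to X_i]\sim\mathrm N(0,I)$, we obtain
$$E\,F(X)\le db+\sum_{i\ne j}\Delta_{ij},\tag{5}$$
where
$$\Delta_{ij}=E\,F(V^{ij})-b,\qquad V^{ij}=Z[j\to(-Z_i)\wedge Z_j].$$

Next, put $\eta_i=b-E\,F(Z[i\to Z_i\vee Z_i'])$. By (2),
$$\sum_i\eta_i\le b.\tag{6}$$
The minimum and maximum of $Z_j,Z_j'$ are these two numbers in some order, so $E\,F(Z[j\to Z_j\wedge Z_j'])=b+\eta_j$. Write $V=V^{ij}$. The vector $V[i\to Z_i']$ has the same law as $Z[j\to Z_j\wedge Z_j']$. Hence
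$$\begin{aligned}
\Delta_{ij}-\eta_j&=E\bigl[F(V)-F(V[i\to Z_i'])\bigr]\\
&=E\bigl[F(V)-F(V[i\to Z_i\vee Z_i'])\bigr]+E\bigl[F(V)-F(V[i\to Z_i\wedge Z_i'])\bigr].
\end{aligned}$$
Since $V\le Z$ and $V_i=Z_i$, decreasing differences bound the first expectation in the last line by $\eta_i$.

Now let $(i,j)\in\mathcal M$ and put $Y=Z^{\mathcal M}\wedge Z$. Then $Y\le V$ and $Y_i=Z_i$, so the second expectation is at most $E[F(Y)-F(Y[i\to Z_i\wedge Z_i'])]$. The vector $Y$ is the same for all pairs in $\mathcal M$. Summing, and using (2) and then (3), we find
$$\sum_{(i,j)\in\mathcal M}(\Delta_{ij}-\eta_i-\eta_j)\le E\,F(Y)\le E\,F(Z^{\mathcal M})+b.\tag{7}$$

Classify the ordered pairs $i\ne j$ by the residue of $i+j$ modulo $d$ and by whether $i<j$. This partitions them into at most $2d$ sets $\mathcal M$ of the above kind. Adding (7) over these sets and using (6) gives
$$\sum_{i\ne j}\Delta_{ij}\le2(d-1)b+2d\Bigl(b+\max_{\mathcal M}E\,F(Z^{\mathcal M})\Bigr).$$
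Together with (5), this proves the claim. ∎

Propositions 2.1, 3.1 and 3.2 yield the first main result.

**Theorem 3.1.** *For every $d\ge2$,*
$$d-1\le R_d\le7d.$$
*The lower bound remains valid if only convex payoffs are considered and all correlation matrices are allowed in the Black–Scholes price.*

## 4 Increasing submodular payoffs

The payoffs of section 3.1 decrease in one coordinate. In this section, we show that monotonicity reduces the worst ratio to a constant, and we identify that constant.

### 4.1 The correlation gap

The upper bound is the known correlation gap inequality (Calinescu et al., 2007; Agrawal et al., 2012). We recall the Poisson clock proof, since our variables are continuous.

**Proposition 4.1.** *Every nonnegative increasing submodular payoff satisfies*
$$B_I(F)\le U(F)\le\frac e{e-1}B_I(F).$$

*Proof.* Let $X$ have standard normal marginals, and let $Y(t)$ be the following process, independent of $X$. It starts at $(-r,\dots,-r)$. Independently and at rate one, each coordinate is replaced by its maximum with a new standard normal variable. By (1), the function $g(t)=E\,F(Y(t))$ satisfies
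$$\begin{aligned}
g'(t)&=\sum_iE\bigl[F(Y(t)[i\to Y_i(t)\vee X_i])-F(Y(t))\bigr]\\
&\ge E\,F(Y(t)\vee X)-g(t)\ge E\,F(X)-g(t).
\end{aligned}$$
Hence $g(1)\ge(1-1/e)E\,F(X)$. For $x\ge-r$ we have $P(Y_i(1)\le x)=e^{-\bar\Phi(x)}\ge\Phi(x)$. Therefore $g(1)\le E\,F(Z\vee Y(0))$ for $Z\sim\mathrm N(0,I)$. Let $r\to\infty$ and apply Proposition 2.1. ∎

In the static problem, the bound is approached by many mutually exclusive events of total probability one, as in the maximally dependent variables of Lai and Robbins (1976). We will produce such events approximately by an admissible process.

### 4.2 Replication by exceedance probabilities

We call an admissible process *regular* if $\sigma_t$ is invertible and $\sigma_t^{-1}$ is uniformly bounded. The next lemma adds a large group of assets to a regular process. Conditionally on the old assets, the expected number of new assets that exceed a high threshold is close to any prescribed bounded nonnegative claim.

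It is classical that correlations of order $1/\log n$ among $n$ normal variables randomize the intensity of their exceedances (Mittal and Ylvisaker, 1975). We use correlations of this order as a control. The change of variables in the proof is familiar from stochastic proofs of Gaussian inequalities, such as Eldan (2015).

**Lemma 4.1.** *Let $X$ be a regular process with $m\ge0$ assets, and let $(\mathcal F_t)$ be the filtration of its driving Brownian motion. Let $H\ge0$ be bounded and $\mathcal F_1$-measurable, with $\lambda=EH>0$, and let $\varepsilon>0$. There is a bounded positive $\mathcal F_1$-measurable $\widetilde H$ with $E|\widetilde H-H|\le\varepsilon$ and the following property.*

*For every sufficiently large $n$, the process $X$ extends to a regular process with $m+n$ assets such that the events*
$$\{X_i(1)>a\},\qquad m<i\le m+n,\qquad a=\bar\Phi^{-1}(\lambda/n),$$
*are conditionally independent given $\mathcal F_1$, each with conditional probability $\widetilde H/n$.*

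*Proof.* If $m=0$, then $H$ is constant and independent Brownian motions suffice. Let $m\ge1$.

We first construct $\widetilde H$. Replacing $H$ by $(1-\eta)H+\eta\lambda$ with small $\eta>0$, we may assume that $H$ is bounded away from zero. By martingale representation,
$$E[H\mid\mathcal F_t]=\lambda\exp\Bigl(\int_0^t\beta^\top dW-\frac12\int_0^t|\beta|^2du\Bigr),\qquad\int_0^1|\beta|^2du<\infty\ \text{ a.s.}$$
Replace $\beta$ by $\beta1_{\{|\beta|\le k\}}$, and stop the resulting exponential when it reaches $C=\|H\|_\infty+1$. As $k\to\infty$, these processes converge to $E[H\mid\mathcal F_t]$ uniformly in probability. They are bounded by $C$, so their terminal values also converge in $L^1$. Let $M$ be one of them with $k$ large, and put $\widetilde H=M_1$. Since $X$ is regular, there are a process $\gamma$ and a constant $L\ge1$ such that
$$M_0=\lambda,\qquad0<M_t\le C,\qquad dM_t=M_t\gamma_t^\top dX(t),\qquad\|\gamma_t\|_1\le L.$$

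We next construct a common factor for the new assets. Put $Q_t=\bar\Phi^{-1}(M_t/n)$, so that $Q_0=a$. For large $n$ we have $Q_t\ge\bar\Phi^{-1}(C/n)\ge2L$. Define
$$J_t=\int_0^t\frac{dM_u}{n\phi(Q_u)},\qquad D_t=e^{-\langle J\rangle_t/2},\qquad Y_t=\int_0^tD_u\,dJ_u.$$
Itô's formula gives $dQ=-dJ+\frac12Q\,d\langle J\rangle$, and hence $d(DQ)=-dY$. Also $d\langle Y\rangle=D^2d\langle J\rangle=-d(D^2)$. Thus
$$a-Y_1=D_1Q_1,\qquad\langle Y\rangle_1=1-D_1^2.\tag{8}$$
Moreover $dY=b^\top dX$, where
$$b_t=D_t\frac{\bar\Phi(Q_t)}{\phi(Q_t)}\gamma_t,\qquad\|b_t\|_1\le\frac L{Q_t}\le\frac12.$$
Here we used $\bar\Phi(q)\le\phi(q)/q$ for $q>0$. With $\Sigma_t=\sigma_t\sigma_t^\top$, put $c_t=b_t^\top\Sigma_tb_t$. Then $c_t\le1/4$ and $d\langle Y\rangle_t=c_t\,dt$. Take new independent Brownian motions $W_i$ and define
$$X_i(t)=Y_t+\int_0^t\sqrt{1-c_u}\,dW_i(u),\qquad m<i\le m+n.$$
By (8), the variables $X_i(1)$ are conditionally independent given $\mathcal F_1$, with law $\mathrm N(Y_1,D_1^2)$. Each exceeds $a$ with conditional probability $\bar\Phi(Q_1)=\widetilde H/n$.

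It remains to check that the new process is admissible and regular. Fix a time and a sample path, and let $\xi\in\{-1,1\}^m$ be a random vector with mean zero and covariance $\Sigma_t$. Given $\xi$, choose independent signs $\zeta_1,\dots,\zeta_n$ with mean $b_t^\top\xi\in[-1/2,1/2]$. Then
$$E[\zeta_i\xi]=\Sigma_tb_t,\qquad E[\zeta_i\zeta_j]=c_t\quad(i\ne j),\qquad E[\zeta_i^2]=1.$$
So the covariance of $(\xi,\zeta)$ is the instantaneous covariance of the extended process, which therefore belongs to $\mathcal C_{m+n}$. The new diffusion matrix is bounded and block triangular, with diagonal blocks $\sigma_t$ and $\sqrt{1-c_t}\,I$. Hence its inverse is bounded. ∎

### 4.3 Almost exclusive exceedances

We apply Lemma 4.1 repeatedly. Each new group concentrates its exceedances on the event that the earlier groups have none.

**Proposition 4.2.** *Let $\varepsilon>0$ and $a_*\in\mathbb R$, and let $q$ be a positive integer. There are a dimension $d$, thresholds $a_1,\dots,a_d\ge a_*$ and an admissible process $X$ such that*
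$$\sum_{i=1}^d\bar\Phi(a_i)=1,\qquad P\bigl(X_i(1)>a_i\text{ for some }i\bigr)\ge1-\varepsilon.$$
*Each threshold value can be made to occur a multiple of $q$ times.*

*Proof.* We add $K$ groups of assets, each contributing $1/K$ to $\sum_i\bar\Phi(a_i)$. Let $A_k$ be the event that no asset in the first $k$ groups exceeds its threshold at time $1$. Put $r_k=P(A_k)$, so that $r_0=1$. The union bound gives $r_k\ge1-k/K$.

For $k<K$, apply Lemma 4.1 to
$$H=\frac{1_{A_k}}{Kr_k},\qquad\lambda=\frac1K,$$
with accuracy $K^{-2}$. Take the group size $n$ to be a multiple of $q$, large enough that the new threshold is at least $a_*$. Then
$$r_{k+1}=E\bigl[1_{A_k}(1-\widetilde H/n)^n\bigr]\le E\bigl[1_{A_k}e^{-\widetilde H}\bigr]\le r_ke^{-1/(Kr_k)}+K^{-2}.$$
Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and the lower bound on $r_k$, we obtain
$$r_{k+1}\le r_k-\frac1K+\frac1{2K(K-k)}+\frac1{K^2}.$$
Summation gives $r_K\le(3+\log K)/(2K)$, which is at most $\varepsilon$ for large $K$. ∎

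### 4.4 Digital options on the maximum

No Gaussian vector has the property in Proposition 4.2 when $\varepsilon$ is small and the thresholds are high. This follows from the next lemma, which is proved in Appendix A.

**Lemma 4.2.** *Let $Z\sim\mathrm N(0,\Sigma)$, where $\Sigma$ is any correlation matrix. If $a_i\ge5$ for all $i$ and $\sum_i\bar\Phi(a_i)\le2$, then*
$$P(Z_i\le a_i\text{ for all }i)\ge\exp\Bigl(-\sum_i\bar\Phi(a_i)-e^{16}\sum_i\phi(a_i)^2\Bigr).$$

For thresholds $a=(a_i)$ and $\eta>0$, define
$$h_{a,\eta}(s)=\max_i\min\Bigl\{1,\frac{(s_i-a_i+\eta)_+}\eta\Bigr\}.$$
This payoff is increasing and submodular. It is a Lipschitz version of a digital option on the maximum, with a separate strike for each asset:
$$1_{\{s_i>a_i\text{ for some }i\}}\le h_{a,\eta}(s)\le1_{\{s_i>a_i-\eta\text{ for some }i\}}.\tag{9}$$

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $d$, there is an increasing submodular payoff $F:\mathbb R^d\to[0,1]$ such that*
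$$U(F)\ge1-\varepsilon,\qquad B_\Sigma(F)\le1-\frac1e+\varepsilon$$
*for every correlation matrix $\Sigma$. Consequently,*
$$\sup_dR_d^\uparrow=\lim_{d\to\infty}R_d^\uparrow=\frac e{e-1}.$$

*Proof.* Since $\phi(x)^2/\bar\Phi(x)\to0$ as $x\to\infty$, we can choose $a_*\ge6$ such that $e^{16}\phi(x)^2\le\varepsilon\bar\Phi(x)/4$ for $x\ge a_*-1$. Take $a$ and $X$ from Proposition 4.2. Choose $\eta\in(0,1)$ with $\sum_i\bar\Phi(a_i-\eta)\le1+\varepsilon/2$, and let $F=h_{a,\eta}$.

The first inequality in (9) gives $U(F)\ge1-\varepsilon$. The second, together with Lemma 4.2 at the thresholds $a_i-\eta$, gives
$$B_\Sigma(F)\le1-e^{-1-\varepsilon}\le1-1/e+\varepsilon.$$
For larger $d$, add assets on which $F$ does not depend. The last assertion now follows from Proposition 4.1. ∎

## 5 Lower bound on the number of payoff evaluations

For a payoff with values in $[0,1]$, the Monte Carlo method estimates $B_I(F)$ within $\delta$ from $O(\delta^{-2})$ evaluations, whatever the dimension. In this section, we show that improving the factor of Proposition 4.1 by any method is exponentially more expensive.

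We combine Proposition 4.2 with the hidden partition method of Mirrokni, Schapira and Vondrák (2008). The following lemma is a form of their construction, as generalized by Vondrák (2013). A proof is given in Appendix B. For $y\in[0,1]^q$, let $\bar y$ be the average of its coordinates.

**Lemma 5.1.** *Let $q\ge2$ and $\varepsilon\in(0,1)$. There are $\delta>0$, a smooth increasing function $\Psi:[0,1]^q\to[0,1]$, and a smooth concave increasing function $\psi:[0,1]\to[0,1]$ with the following properties.*

- *$\partial_j\partial_k\Psi\le0$ for all $j,k$, including $j=k$.*
- *$\Psi(y)\ge1-\varepsilon$ if $y_j=1$ for some $j$.*
- *$\psi(t)\le1-(1-t)^q+\varepsilon$ for all $t$.*
- *$\Psi(y)=\psi(\bar y)$ if $\max_j|y_j-\bar y|\le\delta$.*

**Theorem 5.1.** *For every $\varepsilon\in(0,1/(2e))$ there are $c,L>0$ such that the following holds for all sufficiently large $d$. Consider a randomized algorithm that has access to an $L$-Lipschitz increasing submodular payoff $F:\mathbb R^d\to[0,1]$ only through evaluations at points of its choice. If it distinguishes*
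$$U(F)\ge1-\varepsilon\qquad\text{from}\qquad U(F)\le1-\frac1e+\varepsilon$$
*with success probability at least $2/3$ on every payoff of either kind, then it makes at least $e^{cd}$ evaluations in the worst case.*

*Proof.* Put $\varepsilon'=\varepsilon/2$, and choose $q\ge2$ such that $(1-(1+\varepsilon')/q)^q\ge1/e-\varepsilon'$. Apply Proposition 4.2 and Lemma 5.1 with $q$ and $\varepsilon'$.

The assets of Proposition 4.2 split into $q$ blocks $X^1,\dots,X^q$ with the same list of thresholds $a=(a_1,\dots,a_\ell)$, where $\sum_{i\le\ell}\bar\Phi(a_i)=1/q$. Let $h=h_{a,\eta}$, with $\eta$ so small that $\sum_{i\le\ell}\bar\Phi(a_i-\eta)\le(1+\varepsilon')/q$. Then
$$P\bigl(h(X^j(1))=1\text{ for some }j\bigr)\ge1-\varepsilon'.\tag{10}$$
All these choices depend only on $\varepsilon$.

Let $m=q\lfloor d/(q\ell)\rfloor$. Divide the first $m\ell$ coordinates of $s\in\mathbb R^d$ into blocks $s^1,\dots,s^m\in\mathbb R^\ell$. Let $\pi:\{1,\dots,m\}\to\{1,\dots,q\}$ take each value $m/q$ times, and define
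$$y_j(s)=\frac qm\sum_{k:\,\pi(k)=j}h(s^k),\qquad F_\pi(s)=\Psi(y(s)),\qquad F_0(s)=\psi\Bigl(\frac1m\sum_{k=1}^mh(s^k)\Bigr).$$
These payoffs are increasing, and their Lipschitz constants are bounded in terms of $\varepsilon$. They are submodular in two coordinates of the same block, as increasing functions of $h$. They are submodular in two coordinates of different blocks, because the second derivatives of $\Psi$ and $\psi$ are nonpositive.

Under any admissible process, (9) shows that $h$ has expectation at most $(1+\varepsilon')/q$ on each block. By Jensen's inequality,
$$U(F_0)\le\psi\bigl((1+\varepsilon')/q\bigr)\le1-1/e+\varepsilon.$$
For $F_\pi$, let block $k$ follow $X^{\pi(k)}$, and let the unused assets copy the first asset. This process is admissible, so (10) gives
$$U(F_\pi)\ge(1-\varepsilon')^2\ge1-\varepsilon.$$

Now choose $\pi$ uniformly at random. For each fixed $s$, the last property in Lemma 5.1 and the inequality of Hoeffding (1963) for sampling without replacement give
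$$P\bigl(F_\pi(s)\ne F_0(s)\bigr)\le2q\,e^{-2\delta^2m/q}.$$
Suppose that the algorithm makes at most $T$ evaluations, and run it on $F_0$ and $F_\pi$ with the same random seed. The points evaluated in the first run are independent of $\pi$. Hence the two runs differ with probability at most $2qTe^{-2\delta^2m/q}$. For the algorithm to be correct, this probability must be at least $1/3$. Thus $T\ge e^{2\delta^2m/q}/(6q)$, and $m\ge d/(2\ell)$ for large $d$. ∎

## 6 Conclusion

We measured how far the linear Black–Scholes equation can replace the Black–Scholes–Barenblatt equation in the symmetric lattice binomial model. For nonnegative submodular payoffs, the exact reduction for two assets becomes an approximation within a factor of order $d$, and this order is optimal. For payoffs that are also increasing, the optimal dimension-free factor is $e/(e-1)$. Neither a better choice of correlations nor a subexponential number of payoff evaluations improves it.

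We did not determine $R_d$ exactly. The lower bound $d-1$ is correct for $d=2$, and it would be interesting to know whether it is correct for all $d$.

Our examples are extreme. The payoffs in section 3 depend on far tails, and the number of assets in section 4 is very large and is not estimated. The rate at which $R_d^\uparrow$ approaches $e/(e-1)$ remains open, as does the worst ratio for digital options with a single strike.

## Appendix A. Gaussian probability of no exceedance

Here we prove Lemma 4.2. For equal thresholds, the exact minimum of the probability is given by the simplex theorem of Mulgund (2026b), but our construction requires unequal thresholds. Truncated exponential tilts, which we use for a one-dimensional comparison, also appear in Mulgund (2026a).

*Proof of Lemma 4.2.* By continuity, we may assume that $\Sigma$ is nonsingular. Put
$$p(a)=P(Z\le a),\qquad f_i=\frac{\partial}{\partial a_i}\log p(a),\qquad\mu=E[Z\mid Z\le a].$$
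The density $\varphi$ of $Z$ satisfies $z\varphi(z)=-\Sigma\nabla\varphi(z)$. Integration over $\{z\le a\}$ gives $\mu=-\Sigma f$, and so
$$\sum_if_i\mu_i=-f^\top\Sigma f\le0.\tag{11}$$
The inequality of Šidák (1967) states that $P(|Z_i|\le a_i\text{ for all }i)\ge\prod_iP(|Z_i|\le a_i)$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, it follows that $p(a)\ge e^{-8}$. Hence
$$0<f_i\le\phi(a_i)/p(a)\le e^8\phi(a_i).\tag{12}$$

Fix $i$, and let $g$ be the conditional density of $Z_i$ given $Z\le a$. It is supported on $(-\infty,a_i]$ and satisfies $g(a_i)=f_i$. The ratio $g(z)/\phi(z)$ is proportional to $P(Z_j\le a_j\text{ for all }j\ne i\mid Z_i=z)$. This is log-concave in $z$, because marginals of log-concave functions are log-concave (Prékopa, 1973).

By (12) and $a_i\ge5$, we have $f_i<\phi(1)/\Phi(1)$. So there is $b\ge1$ with $\phi(b)/\Phi(b)=f_i$. Put $\theta=a_i-b$ and
$$g_0(z)=\frac{\phi(z-\theta)}{\Phi(b)},\qquad z\le a_i.$$
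This is a probability density with mean $\theta-f_i$, and $g_0(a_i)=f_i$. The function $\log(g/g_0)$ is concave and vanishes at $a_i$, so $\{g\ge g_0\}$ is an interval with right endpoint $a_i$. Therefore $g$ dominates $g_0$ stochastically, and $\theta\le\mu_i+f_i$. Also,
$$-\log\Phi(b)\le\frac{\bar\Phi(b)}{\Phi(b)}\le\frac{\phi(b)}{\Phi(b)}=f_i.$$
It follows that
$$\log\frac{f_i}{\phi(a_i)}=\theta a_i-\frac{\theta^2}2-\log\Phi(b)\le a_i(\mu_i+2f_i).$$

Multiply this inequality by $f_i/a_i$, use $x\log(x/y)\ge x-y$, and sum over $i$. By (11) and (12),
$$\sum_i\frac{f_i}{a_i}\le\sum_i\frac{\phi(a_i)}{a_i}+2e^{16}\sum_i\phi(a_i)^2.\tag{13}$$

Finally, apply (13) at the thresholds $a_i(t)=(a_i^2+2t)^{1/2}$, which satisfy the hypotheses for every $t\ge0$. We have $a_i'(t)=1/a_i(t)$ and $\phi(a_i(t))^2=e^{-2t}\phi(a_i)^2$. The left side of (13) is therefore $\frac d{dt}\log p(a(t))$. Integration over $t\ge0$ gives
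$$-\log p(a)\le\sum_i\bar\Phi(a_i)+e^{16}\sum_i\phi(a_i)^2.\qquad∎$$

## Appendix B. A function that hides a partition

Here we prove Lemma 5.1, following the smoothing argument of Vondrák (2013).

*Proof of Lemma 5.1.* Put
$$\Psi_0(y)=1-\prod_j(1-y_j),\qquad\psi_0(t)=1-(1-t)^q,\qquad\rho(y)=|y-(\bar y,\dots,\bar y)|.$$
Both $\Psi_0(y)$ and $\psi_0(\bar y)$ have nonnegative first and nonpositive second partial derivatives on $[0,1]^q$. Their difference $\Delta(y)=\Psi_0(y)-\psi_0(\bar y)$ vanishes on the diagonal together with its gradient. Hence $|\Delta|\le C\rho^2$ and $|\nabla\Delta|\le C\rho$, where $C$ denotes constants depending only on $q$.

Let $\kappa_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and equal to $1$ on $[0,\infty)$. For $\alpha\in(0,1)$, put $\kappa(r)=\kappa_0(\alpha\log(2r))$, with $\kappa(0)=0$. Then $\kappa$ vanishes near zero, equals one for $r\ge1/2$, and satisfies $|r\kappa'(r)|+|r^2\kappa''(r)|\le C\alpha$. Define
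$$\Psi_1(y)=\psi_0(\bar y)+\kappa(\rho(y))\Delta(y).$$
At each point this is a convex combination of $\psi_0(\bar y)$ and $\Psi_0(y)$. Since $|\nabla\rho|\le1$ and $\|\nabla^2\rho\|\le1/\rho$, every term of its first two derivatives in which $\kappa$ is differentiated is bounded by $C\alpha$. Thus $\partial_j\Psi_1\ge-C\alpha$ and $\partial_j\partial_k\Psi_1\le C\alpha$.

Let $\psi_1(t)=(3t-t^2)/2$, and set
$$\Psi(y)=(1-\varepsilon)\Psi_1(y)+\varepsilon\psi_1(\bar y),\qquad\psi=(1-\varepsilon)\psi_0+\varepsilon\psi_1.$$
The first partial derivatives of $\psi_1(\bar y)$ are at least $1/(2q)$, and its second partial derivatives equal $-1/q^2$. For small $\alpha$, the function $\Psi$ is therefore increasing and has the first property. At a coordinate unit vector we have $\rho=\sqrt{1-1/q}\ge1/2$, so $\Psi_1=\Psi_0=1$ there, and monotonicity gives the second property. The third holds because $\psi_1\le1$. The fourth holds because $\kappa$ vanishes near zero. ∎
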